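# What the Running Maximum Buys in AMAdam: Sharp Full-Batch Error Floors at a Constant Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The AMAdam optimizer divides the momentum by the square root of its absolute value. It was introduced in two forms, with and without a running maximum in the denominator. This paper shows that the two forms respond to the momentum parameter $\beta$ in opposite ways. We take exact gradients, $\epsilon=0$ and a constant learning rate $\alpha$, and study the error floor: the long-run average $\ell_{3/2}$ gradient norm from the worst initial point. With the maximum, the worst floor over convex quadratics with $\ell_3$ smoothness constant $L$ is exactly $\frac14\alpha^2L^2(1-\beta)/(1+\beta)$. Without it, every such quadratic has a floor of order $\alpha^2L^2(1-\beta)^{-1/5}$. The cause is a family of cycles, attracting in one dimension, whose periods reach order $(1-\beta)^{-2/5}$. The matching upper bound is dimension-free. It also covers nonconvex losses that are bounded below and have Lipschitz gradient and Hessian, for $\alpha$ below a threshold independent of $\beta$. When the square root is replaced by a power $r\in(0,1)$, the floor on quadratics without the maximum vanishes as $\beta\to1$ if and only if $r>(\sqrt5-1)/2$.

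**Keywords:** Adaptive Momentum, Constant Learning Rate, Error Floor, Limit Cycles

## 1 Introduction

Adaptive optimizers such as Adam [2] enlarge their effective step when gradients become small. At a constant learning rate they may therefore keep oscillating around a minimizer. The size of this oscillation limits the accuracy that can be reached before the learning rate is reduced.

Kabiri, Ghanou, Khalifi and Casalino [1] proposed AMAdam, in which the absolute momentum takes the place of Adam's second moment. Their Algorithm 1 uses the running maximum of this quantity, while their Equation (7) uses its current value. We call these the *max form* and the *plain form*. The authors motivate the method by reduced overshooting on $f(x)=x^2$ and train with constant or piecewise constant learning rates. Their regret theorem, however, lets both the learning rate and the momentum parameter decay.

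The maximum costs one extra stored vector, so it is natural to ask what it buys. How far does each form keep overshooting when its hyperparameters are fixed, and does more momentum help?

The standard prediction comes from the oscillation of period two, whose size is proportional to $1-\beta$. We prove that this is the exact worst case for the max form on convex quadratics. For the plain form it is too small by a factor of order $(1-\beta)^{-6/5}$. All results assume exact gradients and $\epsilon=0$. The contributions are the following:

- **Sharp Floor**: The plain form has a floor of order $\alpha^2L^2(1-\beta)^{-1/5}$ on every nonzero convex quadratic. The upper bound is non-asymptotic. For small $\alpha$ it extends to nonconvex losses that are bounded below and have Lipschitz gradient and Hessian.

- **Long Attracting Cycles**: On $f(x)=x^2$, as $\beta\to1$, the plain form has at least a constant times $(1-\beta)^{-2/5}$ attracting cycles. Each is reached from zero initial momentum.

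- **Golden-Ratio Threshold**: We find the exact exponent of $1-\beta$ for every power $r\in(0,1)$. It changes sign at $r=(\sqrt5-1)/2$.

- **Exact Effect of the Maximum**: On convex quadratics the max form drives the loss at midpoints of consecutive iterates to its minimum, at every learning rate. We compute its worst-case floor, including the constant.

Section 2 reviews earlier work. Section 3 defines the floor and states the general upper bound. Section 4 gives the results for quadratics, Section 5 discusses limitations, and Section 6 concludes. The proofs are in Appendix A.

## 2 Related work

**Notation:** Fix $r\in(0,1)$ and put $q=1+r$, $p=q/r$ and $\gamma=1-\beta$. AMAdam has $r=1/2$, $q=3/2$ and $p=3$. The symbol $\|\cdot\|$ denotes the $\ell_q$ norm, whose dual is $\|\cdot\|_p$. Operations on vectors are element-wise. We write $\phi(y)=\operatorname{sign}(y)|y|^r$, so that
$$\langle\phi(y),y\rangle=\|y\|^q,\qquad \|\phi(y)\|_p=\|y\|^r .$$
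The constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $r$.

### 2.1 Signed-Power Methods

The Powerball method [4] steps along $-\phi(\nabla f)$. Applying $\phi$ to a momentum buffer gives an instance of Hamiltonian descent [5] and of Lion-$\mathcal K$ [6]. Up to a rescaling of the learning rate, the plain form is also the PowerStep update [7] without weight decay.

The stationarity theorem of [7] assumes bounded gradients and a learning rate proportional to $T^{-1/2}$, and it makes no claim of optimality. We are not aware of an earlier sharp dependence on momentum for any $r\in(0,1)$.

### 2.2 Oscillations at a Constant Learning Rate

Without momentum, the size of the scalar signed-power cycle is known [8]. The closest work with momentum is by Itin [9], who gives the local stability criterion for the period-two orbit under a general nonlinear map of the momentum. He finds competing attractors numerically when the map grows slowly. In his main sweep, maps with asymptotic power at least $1/2$ reached the period-two orbit from every sampled start, for $\beta$ up to $0.99$. Theorem 2 proves that every pure power $r\in(0,1)$ has unboundedly many competing attractors as $\beta\to1$, and Theorem 1 bounds all trajectories in every dimension.

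Heavy-ball cycles on specially built non-quadratic losses appear in [10]. Coexisting attractors in weakly dissipative maps are a familiar phenomenon in dynamics [11].

### 2.3 Adam and Running Maxima

The running maximum comes from AMSGrad [3], whose scalar version can fail to converge at an untuned constant learning rate [12]. Cohen et al. [13] observed that adaptive methods operate near the stability threshold $2(1+\beta)/(1-\beta)$. Fong and Yang [14] prove forms of this behavior for Adam with momentum on rank-one and diagonal quadratics, and observe that midpoints often have lower loss. Theorem 3 proves midpoint convergence for the max form on all convex quadratics.

## 3 Error Floor of AMAdam

Let $\alpha>0$, $0\le\beta<1$ and $m_0=\hat v_0=0$. Both forms compute
$$g_t=\nabla f(\theta_{t-1}),\qquad m_t=\beta m_{t-1}+\gamma g_t .$$
The plain form then sets
$$\theta_t=\theta_{t-1}-\alpha\,\phi(m_t). \tag{1}$$
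The max form, with the convention $0/0=0$, sets
$$\hat m_t=\frac{m_t}{1-\beta^t},\qquad \hat v_t=\max(\hat v_{t-1},|\hat m_t|),\qquad \theta_t=\theta_{t-1}-\alpha\,\frac{\hat m_t}{\hat v_t^{\,1-r}}. \tag{2}$$
The *floor* of either form on $f$ is
$$\sup_{\theta_0}\ \limsup_{T\to\infty}\ \frac1T\sum_{t=1}^T\|g_t\| .$$

### 3.1 Intuition and Motivation

The following heuristic explains the exponent. On a scalar quadratic, the rescaled momentum $y_t$ of the plain form satisfies
$$u_{t+1}=\beta u_t-\phi(y_t),\qquad u_t=y_t-y_{t-1}. \tag{3}$$
This is a discrete oscillator with friction $\gamma$. An oscillation of half-period $n$ has speed about $\Lambda=n^{q/(1-r)}$ and energy about $\Lambda^2$. Friction removes about $\gamma n\Lambda^2$ in each half-period.

Because $\phi$ is singular at zero, each sign change of the momentum alters the energy by an amount of order $\Lambda^q$. The sign of this change depends on where the crossing falls between two iterations. An orbit that keeps a favorable timing can pay for friction as long as $\gamma n^{2+r}\lesssim1$. This suggests the longest half-period $N$ and, after undoing the rescaling, the exponent $\chi$ of the floor:
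$$N=\gamma^{-1/(2+r)},\qquad \chi=\frac{r^2+r-1}{(1-r)(2+r)} .$$
For AMAdam, $N=\gamma^{-2/5}$ and $\chi=-1/5$.

### 3.2 Convergence to the Floor

We assume that, for some $L>0$, some $\rho\ge0$ and all $\theta,h\in\mathbb R^d$,
$$\|\nabla f(\theta+h)-\nabla f(\theta)\|\le L\|h\|_p, \tag{4}$$
$$f(\theta+h)-f(\theta)\le\tfrac12\langle\nabla f(\theta)+\nabla f(\theta+h),h\rangle+\tfrac{\rho}{12}\|h\|_p^p. \tag{5}$$
Quadratics satisfy (5) with $\rho=0$. For $r=1/2$, the trapezoid rule gives (5) whenever the Hessian is $\rho$-Lipschitz with respect to $\ell_3$.

**Theorem 1.** *(Convergence) Assume that $f$ is bounded below and satisfies (4) and (5), and that $\rho\alpha^{1/r}\le6$. Put $\Delta=f(\theta_0)-\inf f$. For every $\beta\in[0,1)$ and $T\ge1/(1-\beta)$, the plain form satisfies*
$$\frac1T\sum_{t=1}^T\|g_t\|\ \lesssim\ \Big(\frac{\Delta}{\alpha T}\Big)^{1/q}+\sqrt{\frac{L\Delta}{(1-\beta)T}}+(\alpha L)^{\frac1{1-r}}(1-\beta)^{\chi}.$$

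Neither convexity nor bounded gradients are assumed.

## 4 Quadratic Test Cases

In this section a *quadratic* is $f(\theta)=\frac12\theta^\top A\theta$ with $A\succeq0$ and $A\ne0$. We set $L=\max_{\|h\|_p=1}h^\top Ah$, which is the best constant in (4) by the Cauchy–Schwarz inequality.

### 4.1 Without the Running Maximum

**Theorem 2.** *(Long cycles) There are $n_0,c>0$, depending only on $r$, such that the plain form has the following properties for all $\alpha>0$ and $\beta\in[0,1)$.*

*(a) Let $d=1$. For each integer $n$ with $n_0\le n\le cN$, there is an asymptotically stable cycle of minimal period $2n$. With $m_0=0$, it attracts a nonempty open set of initial points $\theta_0$. Its mean absolute gradient is $\gtrsim(\alpha L\gamma^rn^q)^{1/(1-r)}$.*

*(b) On every quadratic, in every dimension, the floor is $\asymp(\alpha L)^{1/(1-r)}(1-\beta)^\chi$.*

Thus the last term of Theorem 1 cannot be improved. As $\beta\to1$ with $\alpha$ fixed, the floor tends to zero for $r>(\sqrt5-1)/2$, stays of constant order at this value, and diverges below it.

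### 4.2 With the Running Maximum

**Theorem 3.** *(Exact floor) Run the max form on a quadratic, with any $\alpha>0$, $\beta\in[0,1)$ and $\theta_0$.*

*(a) We have $f\big(\frac12(\theta_{t-1}+\theta_t)\big)\to0$ and*
$$\limsup_{t\to\infty}\|g_t\|\le\Big(\frac{\alpha L}{2}\Big)^{\frac1{1-r}}\Big(\frac{1-\beta}{1+\beta}\Big)^{\frac r{1-r}}. \tag{6}$$

*(b) For all $\alpha,\beta,L$, the right side of (6) equals the supremum of the floor over quadratics on $\mathbb R^3$ with constant $L$.*

*(c) If $A$ is diagonal, $\beta>0$ and $r\le1/2$, then $g_t\to0$.*

**Table 1** The two forms of AMAdam ($r=1/2$) on quadratics.

| Property | Max form | Plain form |
|---|---|---|
| Stored vectors | 2 | 1 |
| Worst floor for given $L$ | $\frac14\alpha^2L^2\frac{1-\beta}{1+\beta}$ | $\asymp\alpha^2L^2(1-\beta)^{-1/5}$ |
| Its limit as $\beta\to1$ | $0$ | $\infty$ |
| Floor on $x^2$ for $\beta>0$ | $0$ | $\asymp\alpha^2(1-\beta)^{-1/5}$ |

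## 5 Discussion

**Worst Case and Typical Case:** The floor refers to the worst initial point. The long cycles attract open sets in one dimension, but we do not estimate the size of these sets. For a general matrix the lower bound uses initial points on one line.

**Constants:** We have not computed $n_0$ and $c$. Theorem 2 therefore does not say which long cycles exist at the default $\beta=0.9$.

**Normalization:** The golden-ratio threshold refers to fixed $\alpha$ with averaged momentum, as in [1]. In this normalization the first term of Theorem 1 does not depend on $\beta$. The learning rate of PowerStep corresponds to $\alpha\gamma^r$.

**Variants Not Covered:** We do not treat gradient noise, $\epsilon>0$, or the plain form with bias correction. The results on the max form are restricted to quadratics.

## 6 Conclusion and Future work

In full-batch optimization of convex quadratics, the running maximum decides whether momentum reduces or enlarges the worst-case overshoot of AMAdam. With the maximum, only a sign-alternating oscillation can survive. Without it, long cycles draw energy from the singularity of the square root and set the floor.

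It remains open how large the oscillation is from a random initial point, and how much gradient noise the long cycles can withstand.

## 7 Appendix A: Proofs

Several tools are borrowed. Marumo and Takeda [15] use the trapezoid inequality to analyze momentum, and (11) below is a discrete Landau–Kolmogorov inequality. Lemma 5 is in the spirit of Navot's singular Euler–Maclaurin formula [16]. Deducing stability from a fixed-point index follows Ortega [17]. The energy in Section 7.4 is of the type used by Barakat and Bianchi [19].

### 7.1 Rescaling and the Trapezoid Error

For the plain form, put $a=(\alpha\gamma^rL^r)^{1/(1-r)}$, $x=\theta/a$, $y=m/(\gamma La)$ and $F(x)=f(ax)/(La^2)$. The iteration becomes
$$y_t=\beta y_{t-1}+g_t,\qquad x_t=x_{t-1}-\phi(y_t),$$
where in Sections 7.2 and 7.3 we write $g_t=\nabla F(x_{t-1})$. The function $F$ satisfies (4) with constant $1$. In (5), the coefficient $\rho/12$ becomes $\gamma\rho\alpha^{1/r}/12\le\gamma/2$. Original gradients are recovered by multiplying by $La$, and
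$$La=(\alpha L\gamma^r)^{\frac1{1-r}},\qquad La\,N^{\frac q{1-r}}=(\alpha L)^{\frac1{1-r}}\gamma^\chi. \tag{7}$$

**Definition 1.** For real $y,y'$, let $e(y,y')=\frac12(\phi(y)+\phi(y'))(y'-y)-\int_y^{y'}\phi$. Note that $e(y',y)=-e(y,y')$.

**Lemma 1.** *For $u\neq0$, we have $|e(y,y+u)|\lesssim|u|^3(|y|+|u|)^{r-2}$.*

*Proof.* If $|y|\ge2|u|$, use the trapezoid error bound $|u|^3\max|\phi''|/12$. Otherwise both terms defining $e$ are $\lesssim|u|^q$ in absolute value. ∎

**Lemma 2.** *For real $y_0,\dots,y_{T+1}$ and $u_t=y_t-y_{t-1}$,*
$$|u_{T+1}|^q+\sum_{t=1}^T|e(y_{t-1},y_t)|\lesssim|u_1|^q+\sum_{t=1}^T\big(|u_t|^r+|u_{t+1}|^r\big)|u_{t+1}-u_t| .$$

*Proof.* Telescoping $|u_t|^q$ bounds the first term. For the second, define
$$H(s)=\int_{-\infty}^s(1+|z|)^{r-2}dz,\qquad \Psi(y,u)=|u|^qH(y/u),\qquad\Psi(y,0)=0 .$$
Since $r<1$, both $H(s)$ and $sH'(s)$ are bounded. Hence $0\le\Psi\lesssim|u|^q$ and $|\partial_u\Psi|\lesssim|u|^r$. Since $y_t/u_t=y_{t-1}/u_t+1$ when $u_t\ne0$, Lemma 1 gives
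$$|e(y_{t-1},y_t)|\lesssim\Psi(y_t,u_t)-\Psi(y_{t-1},u_t).$$
The right sides sum to
$$\Psi(y_T,u_{T+1})-\Psi(y_0,u_1)+\sum_{t=1}^T\big(\Psi(y_t,u_t)-\Psi(y_t,u_{t+1})\big),$$
and the two bounds on $\Psi$ finish the proof. ∎

### 7.2 Proof of Theorem 1

Work in the rescaled variables, with $\Delta$ denoting the initial gap of $F$. Set $y_t=0$ for $t\le0$, $u_t=y_t-y_{t-1}$ and $\phi_t=\phi(y_t)$. For $t\ge1$ we have $g_t=u_t+\gamma y_{t-1}=\beta u_t+\gamma y_t$, so
$$g_t+g_{t+1}=u_{t+1}+\beta u_t+2\gamma y_t,\qquad \|u_{t+1}-\beta u_t\|=\|g_{t+1}-g_t\|\le\|y_t\|^r. \tag{8}$$
Also $u_1=g_1$, and smoothness gives $\|g_1\|^2\le2\Delta$.

For a sequence $z_t$ write $[z_t]=(\frac1T\sum_{t=1}^T\|z_t\|^q)^{1/q}$. Define
$$D=\frac{\Delta}{\gamma T},\qquad Y=\max\{[y_t],1,D^{1/q}\},\qquad U=[u_t],\qquad W=[u_{t+1}-u_t].$$
Jensen's inequality gives $[\|y_t\|^r]\le Y^r$. Since $\gamma T\ge1$ and $q<2$, we have $\|g_1\|(\gamma T)^{-1/q}\le\sqrt{2D}$.

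*Step 1: the increments.* Unrolling the second part of (8) gives
$$U\le\sqrt{2D}+Y^r/\gamma,\qquad W\le\gamma U+Y^r\le\gamma\sqrt{2D}+2Y^r. \tag{9}$$
For an integer $1\le k\le1/\gamma$, comparing $u_t$ with the mean of the last $k$ increments gives
$$\|u_t\|\le\frac{\|y_t\|+\|y_{t-k}\|}{k}+\sum_{j=0}^{k-1}\|u_{t-j}-u_{t-j-1}\| .$$
The initial jump $u_1-u_0=g_1$ appears only when $t\le k$. Therefore
$$U\le2Y/k+kW+\|g_1\|(k/T)^{1/q}\le2Y/k+2kY^r+2\sqrt{2D}. \tag{10}$$
If $Y^{(1-r)/2}\le1/\gamma$, take $k=\lfloor Y^{(1-r)/2}\rfloor$ in (10). Otherwise use (9). As $\sqrt D\le Y^{q/2}$ and $Y^r\le Y^{q/2}$, both cases give
$$U\lesssim Y^{q/2},\qquad[u_{t+1}]\le U+Y^r\lesssim Y^{q/2},\qquad W\lesssim\gamma Y^{q/2}+Y^r. \tag{11}$$

*Step 2: the energy.* By (5) and (8),
$$F(x_t)-F(x_{t-1})\le-\tfrac12\langle\phi_t,u_{t+1}+\beta u_t\rangle-\tfrac\gamma2\|y_t\|^q .$$
Summing over $1\le t\le T$ yields
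$$\gamma\sum_t\|y_t\|^q\le2\Delta+\gamma\sum_t\langle\phi_t,u_t\rangle-\sum_t\langle\phi_t,u_{t+1}+u_t\rangle .$$
After shifting an index, Definition 1 shows that the last sum equals
$$\langle\phi_T,u_{T+1}\rangle+\frac2q\|y_T\|^q+2\sum_{t=1}^T\sum_{i=1}^de(y_{t-1,i},y_{t,i}).$$
By Young's inequality, its first two terms add up to at least $-\|u_{T+1}\|^q$. Apply Lemma 2 in each coordinate, then Hölder's inequality over the pairs $(t,i)$, and divide by $\gamma T$:
$$[y_t]^q\lesssim D+\frac{\|g_1\|^q}{\gamma T}+Y^rU+\frac1\gamma\big(U^r+[u_{t+1}]^r\big)W .$$
Using (11), the bound $\|g_1\|^q\le1+2\Delta$ and the definition of $Y$, we obtain
$$Y^q\lesssim D+1+Y^{r+q/2}+Y^{q^2/2}+\gamma^{-1}Y^{r+rq/2}.$$
Every exponent of $Y$ on the right is smaller than $q$, and $q-r-rq/2=(1-r)(2+r)/2$. Hence $Y\lesssim D^{1/q}+N^{2/(1-r)}$.

*Step 3: the gradients.* Since $g_t=u_t+\gamma y_{t-1}$ and $\gamma N\le1$,
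$$\frac1T\sum_{t=1}^T\|g_t\|\le U+\gamma Y\lesssim\gamma D^{1/q}+\sqrt D+N^{q/(1-r)} .$$
Multiply by $La$, recall that the original gap is $La^2\Delta$, and use (7). The three terms become those of Theorem 1. ∎

### 7.3 Proof of Theorem 2

For $d=1$ the rescaled iteration is (3), started at $(y_0,y_1)=(0,x_0)$. Let $\beta>0$. The map $S:(y_{t-1},y_t)\mapsto(y_t,y_{t+1})$ is an odd homeomorphism of the plane that multiplies areas by $\beta$.

**Definition 2.** An *arch of length $n$* is a solution of (3) with $y_0<0$, $y_1,\dots,y_n>0$ and $y_{n+1}<0$. Its entry and exit speeds are $U=u_1$ and $U'=-u_{n+1}$. Its entry and exit phases are $s=y_1/u_1$ and $s'=y_{n+1}/u_{n+1}$, both in $(0,1)$.

Near the start of an arch, $(s,U)$ are smooth coordinates. In them, $R=-S^n$ is the smooth map $(s,U)\mapsto(s',U')$. An arch fixed by $R$ extends to a cycle of minimal period $2n$ with $y_{t+n}=-y_t$.

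**Lemma 3.** *For fixed $n$ and $\beta>0$, the arches form a bounded set. If $n\ge8$ and $\gamma n\le1/2$, put $\Lambda=n^{q/(1-r)}$ and $M=\max_{1\le t\le n}y_t$. Then, for $1\le t\le n$,*
$$M\asymp n\Lambda,\qquad U\asymp\max_{1\le j\le n+1}|u_j|\asymp\Lambda,\qquad y_t\gtrsim\Lambda\min(t-1,n-t),\qquad|u_{t+1}-u_t|\lesssim\Lambda/n .$$

*Proof.* The numbers $\tilde u_t=\beta^{1-t}u_t$ satisfy $\tilde u_{t+1}=\tilde u_t-\beta^{-t}y_t^r$. They decrease from $U>0$ to a negative value. Thus $M\le nU$ and $|u_t|\le\beta^{-n}nM^r$. This gives $M^{1-r}\le\beta^{-n}n^2$ and proves boundedness.

Under the extra assumptions, $\beta^n\ge1/2$. The points $(\sum_{j=1}^t\beta^{j-1},y_t)$ form a polygon with slopes $\tilde u_t$, which is therefore concave. Hence $y_t\ge\frac M{2n}\min(t-1,n-t)$. So $\tilde u_t$ drops by $\gtrsim M^r$ at each step with $n/4\le t\le3n/4$, and
$$n^2M^r\lesssim\sum_{t=2}^n|u_t|\le2M,$$
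where the last inequality uses unimodality. Thus $M\asymp n^{2/(1-r)}=n\Lambda$ and $M^r\asymp\Lambda/n$. The remaining claims follow from the bounds above and (3). ∎

**Lemma 4.** *For each $s\in(0,1)$ there is exactly one arch of length $n$ with both phases equal to $s$. It depends analytically on $s$.*

*Proof.* The phase conditions read $y_0=-\frac{1-s}sy_1$ and $y_{n+1}=-\frac s{1-s}y_n$. Substituting them in
$$(1+\beta)y_t-y_{t+1}-\beta y_{t-1}=y_t^r\qquad(1\le t\le n)$$
gives a system $B_sy=y^r$. The matrix $B_s$ is irreducibly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. So $B_s^{-1}$ has positive entries.

The map $y\mapsto B_s^{-1}y^r$ then contracts the complete metric $\|\log y-\log y'\|_\infty$ on positive vectors by the factor $r$, and has a unique fixed point. The Jacobian $B_s-r\operatorname{diag}(y^{r-1})$ has nonpositive off-diagonal entries and sends $y>0$ to $(1-r)y^r>0$. It is therefore invertible, and the implicit function theorem gives analyticity. ∎

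Let $\Gamma(s)=U'-U$ for this arch.

**Lemma 5.** *There are $n_0\ge8$ and $c\in(0,1]$ such that, for $n_0\le n\le cN$, the function $\Gamma$ has an isolated zero $s_*$ at which it changes from negative to positive.*

*Proof.* Multiply $u_{t+1}-\beta u_t=-y_t^r$ by $u_{t+1}+u_t$ and sum over $1\le t\le n$:
$$\frac{1+\beta}2(U'^2-U^2)+\frac\gamma2\sum_{t=1}^n(u_{t+1}+u_t)^2=y_n^rU'-y_1^rU-\frac2q(y_n^q-y_1^q)-2\sum_{t=1}^{n-1}e(y_t,y_{t+1}). \tag{12}$$
Fix $s$ and let $n\to\infty$ with $\gamma n^{2+r}\le1$. The limits below are uniform in such $\gamma$. Lemmas 1 and 3 give
$$|e(y_t,y_{t+1})|\lesssim\Lambda^q\big(1+\min(t-1,n-t)\big)^{r-2}, \tag{13}$$
so the right side of (12) is $O(\Lambda^q)$. The friction term is $\lesssim\gamma n\Lambda^2=\gamma n^{2+r}\Lambda^q$. Consequently $U'/U\to1$.

For each fixed $k\ge0$, the last bound of Lemma 3 gives $y_{1+k}/U\to s+k$ and $y_{n-k}/U\to1-s+k$. Split the last sum in (12) at $n/2$. Dominated convergence, justified by (13), gives
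$$\frac{1+\beta}2\cdot\frac{U'^2-U^2}{U^q}=Z(s)-Z(1-s)+O(\gamma n^{2+r})+o(1), \tag{14}$$
where
$$Z(s)=-s^r+\frac2qs^q-2\sum_{k\ge0}e(s+k,s+k+1).$$
The function $Z$ is $C^1$ on $(0,\infty)$, because the differentiated terms are $O(k^{r-3})$. Definition 1 gives $Z(s)=Z(1+s)-2s^r$. Hence
$$Z(s)-Z(1-s)=-2s^r+O(s)\qquad(s\to0).$$
Fix $s_0<1/2$ at which this difference is negative. It is then positive at $1-s_0$. For $n_0$ large and $c$ small, (14) gives $\Gamma(s_0)<0<\Gamma(1-s_0)$. Since $\Gamma$ is analytic, the required zero exists. ∎

**Lemma 6.** *The fixed point of $R$ given by $s_*$ is asymptotically stable.*

*Proof.* Its Jacobian $J$ has determinant $\beta^n\in(0,1)$. A variation $\xi_t$ along the cycle satisfies
$$\xi_{t+1}-\xi_t=\beta(\xi_t-\xi_{t-1})-r|y_t|^{r-1}\xi_t. \tag{15}$$
Put $w_t=\xi_{t+1}y_t-\xi_ty_{t+1}$. For $1\le t\le n$,
$$w_t=\beta w_{t-1}+(1-r)y_t^r\xi_t,\qquad\frac{\xi_{t+1}}{y_{t+1}}-\frac{\xi_t}{y_t}=\frac{w_t}{y_ty_{t+1}} .$$
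Forward and backward induction give two facts.

- (F) If $1\le j\le n$, $\xi_j>0$ and $w_{j-1}\ge0$, then $\xi_n>0$ and $w_n>0$.
- (B) If $\xi_n<0$ and $w_n\ge0$, then $\xi_1<0$.

*The index is $+1$.* Varying $U$ at fixed $s$ gives $\xi_1>0$ and $w_0=0$. By (F), $\partial s'/\partial U=-w_n/U'^2<0$. So $(s,z)$, with $z=s-s'$, are local coordinates with the same orientation as $(s,U)$. On $z=0$, the displacement $(s-s',U-U')$ equals $(0,-\Gamma(s))$. The fixed point is therefore isolated. The linear homotopy from the displacement to $(z,s_*-s)$ has no other zero nearby, so the index is $+1$.

*No eigenvalue lies in $(-\infty,-1]$.* Otherwise there is a nonzero variation with $\xi_{t+n}=\mu\xi_t$ and $\mu\ge1$. It satisfies $w_n=-\mu w_0$. If $\xi_1>0>\xi_n$, then (F) forces $w_0<0$, so $w_n>0$, which contradicts (B). After a change of sign we may thus assume $\xi_1,\xi_n\ge0$.

If $j$ were the first index in $\{1,\dots,n\}$ with $\xi_j<0$, then $w_{j-1}<0$, and (F) applied to $-\xi$ would give $\xi_n<0$. Hence $\xi_t\ge0$ for all $t$.

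By (15), one negative increment of $\xi$ would make all later increments negative, contradicting $\xi_{t+n}\ge\xi_t$. So $\xi_1-\xi_0\ge0$. But (15) also gives
$$\mu(\xi_1-\xi_0)=\xi_{n+1}-\xi_n<\beta^n(\xi_1-\xi_0),$$
a contradiction.

*Conclusion.* If $1$ is not an eigenvalue, index $+1$ means $\det(I-J)>0$. Together with $\det J\in(0,1)$ and the previous step, this puts both eigenvalues inside the unit disc.

Otherwise the eigenvalues are $1$ and $\beta^n$. The center manifold reduction principle [18, Section 5.1] states that such a smooth map is locally topologically conjugate to $(z_1,z_2)\mapsto(h(z_1),\beta^nz_2)$, where $h$ is $C^1$, $h(0)=0$ and $h'(0)=1$. An isolated fixed point of this map has index $+1$ only if $z_1-h(z_1)$ has the sign of $z_1$ near zero. It is then asymptotically stable. ∎

**Lemma 7.** *If an arch gives an asymptotically stable fixed point of $R$, its cycle attracts a nonempty open subset of the line $y_0=0$.*

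*Proof.* Let $O$ be a small disc around the fixed point, contained in its basin. The basin equals $\bigcup_{k\ge0}R^{-k}(O)$. It is connected, since each of these sets is connected and contains the fixed point. It has infinite area, since $R^{-1}$ multiplies areas by $\beta^{-n}$.

Suppose none of $y_0,\dots,y_{n+1}$ vanishes on the basin. Their signs are then constant there, so every point of the basin starts an arch of length $n$. This contradicts the boundedness in Lemma 3. Hence some state $(y_t,y_{t+1})$ with $y_t=0$ is attracted to the cycle. The basin of the cycle is open, which proves the claim. ∎

*Proof of (a).* Lemmas 5–7 supply the cycle and its initial points. Since $g_t=u_t+\gamma y_{t-1}$, the sum of $|g_t|$ over one period is at least $4M-2n\gamma M\ge3M$. The mean is therefore $\gtrsim\Lambda$, and (7) restores the original units.

*Proof of (b).* The upper bound is Theorem 1 with $\rho=0$. For the lower bound, first let $d=1$. If $\lfloor cN\rfloor\ge n_0$, use (a) with $n=\lfloor cN\rfloor$.

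Otherwise $N\lesssim1$. Use the period-two orbit $y_t=\pm M$ with $M^{1-r}=1/(2+2\beta)$, on which $|g_t|=(1+\beta)M\gtrsim1$. For $\beta=0$ it is reached from $x_0=M$. For $\beta>0$, its characteristic polynomial $\zeta^2-(1+\beta)(1-2r)\zeta+\beta$ has both roots inside the unit disc, as in [9], and Lemma 7 applies with $n=1$.

For general $d$, let $h$ maximize $h^\top Ah$ on $\|h\|_p=1$. The Lagrange condition is $Ah=Lh^*$, where $\phi(h^*)=h$ and $\|h^*\|=1$. If $\theta_0$ is a multiple of $h$, then $\theta_t$ stays a multiple of $h$ and $m_t$ a multiple of $h^*$. Their coefficients follow the scalar iteration with curvature $L$, so the scalar lower bound applies. ∎

### 7.4 Proof of Theorem 3

We return to the original variables. Put $\tau=2(1+\beta)/\gamma$. Write the step as $\eta_t=\theta_{t-1}-\theta_t=Q_tm_t$, where
$$Q_t=\frac{\alpha}{1-\beta^t}\operatorname{diag}(\hat v_t^{\,r-1})$$
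and entries with $\hat v_{t,i}=0$ are set to zero. Then $|\eta_t|\le\alpha|\hat m_t|^r$, and
$$m_{t+1}=(1+\beta)m_t-\beta m_{t-1}-\gamma AQ_tm_t. \tag{16}$$

*Proof of (a).* We first prove that the gradients are bounded. Here constants may depend on everything except time. Let
$$K_t=\langle m_t,\eta_t\rangle,\qquad K_0=0,\qquad E_t=f(\theta_t)+\frac\beta{2\gamma}K_t .$$
In each coordinate, $m_tg_t\ge m_t^2+\frac\beta{2\gamma}(m_t^2-m_{t-1}^2)$. Also $Q_t\le Q_{t-1}$ on the support of $m_{t-1}$. Therefore
$$E_t\le E_{t-1}-K_t+\frac L2\|\eta_t\|_p^2\le E_{t-1}-\frac12K_t+C,$$
where we used $K_t\ge\gamma\alpha^{-1/r}\|\eta_t\|_p^p$ and $p>2$.

Suppose $T\ge2$ and $E_T=\max_{t\le T}E_t\ge1$. Then $E_T\ge E_{T-2}$ gives $K_T+K_{T-1}\le4C$. Each $\hat m_t$ is an average of gradients, so $\hat v_T=O(E_T^{1/2})$. It follows that
$$\|m_T\|^2+\|m_{T-1}\|^2=O\big(E_T^{(1-r)/2}\big).$$
Since $\gamma g_T=m_T-\beta m_{T-1}$ and $f(\theta_{T-1})=O(\|g_T\|^2)$, we obtain $E_T\le E_{T-1}+C=O(E_T^{(1-r)/2})$. Hence $E_t$, $g_t$, $m_t$ and $\hat v_t$ are bounded.

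Thus $Q_t$ converges. Replace any zero diagonal entries of the limit by $1$, and call the result $Q$. This is harmless, since $m_t$ vanishes identically in those coordinates. On the range of $A$, which contains every $m_t$, the matrix $AQ$ is diagonalizable with positive eigenvalues $\lambda$. The characteristic polynomials of the limiting recursion (16) are
$$\zeta^2-(1+\beta-\gamma\lambda)\zeta+\beta .$$
Their only possible root on the unit circle is a simple root $-1$, which occurs exactly when $\lambda=\tau$.

Every subsequential limit of forward time shifts of $(m_t)$ is a bounded two-sided solution of the limiting recursion. It therefore has the form $(-1)^tz$. We conclude that $m_t+m_{t-1}\to0$, and that $m_t\to0$ unless $\tau$ is an eigenvalue.

Hence $g_t=\frac\tau2m_t+o(1)$ and $g_t+g_{t+1}\to0$, which proves the midpoint claim. Finally,
$$2\|g_t\|=\|A\eta_t\|+o(1)\le\alpha L\|\hat m_t\|^r+o(1)=\alpha L\big(2\|g_t\|/\tau\big)^r+o(1),$$
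which gives (6). ∎

Parts (b) and (c) use one scalar recursion. Let $\beta>0$, $\kappa\in(0,1]$, $y_0=0$ and $y_1>0$. Put $u_t=y_t-y_{t-1}$, $\hat y_t=y_t/(1-\beta^t)$ and $\bar y_t=\max_{1\le j\le t}|\hat y_j|$, and let
$$u_{t+1}=\beta u_t+2(1+\beta)\big[(1-\kappa+\kappa\bar y_t^{\,r-1})\hat y_t-y_t\big]. \tag{17}$$

**Lemma 8.** *If $\bar y_t\le1$ for all $t$, then $\bar y_t=\hat y_t$ and $y_t$ increases strictly to $1$. This hypothesis holds whenever $\kappa$ and $y_1$ are sufficiently small.*

*Proof.* As long as $\bar y_t\le1$, induction gives $u_{t+1}\ge\beta u_t>0$. The number $\gamma\hat y_t$ is the average of the nondecreasing terms $\beta^{1-j}u_j$, $j\le t$, with weights $\beta^{j-1}$. So $\hat y_t$ is nondecreasing, and the bracket in (17) equals
$$\beta^t\hat y_t+\kappa(\hat y_t^{\,r}-\hat y_t).$$
If this holds for all $t$, the positive limit of $y_t$ satisfies $y^r=y$ and equals $1$.

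For the second claim put $\mu=\sqrt\beta$ and $\delta_t=1-y_t$. Fix $t_0\ge2$ with $16\beta^{t_0}\le(1-\mu)^2$, and let $8\kappa\le(1-\mu)^2$. As $y_1\to0$, we have $\bar y_{t_0}\to0$ uniformly in $\kappa$. So we may assume $\bar y_{t_0}\le1$ and $\delta_{t_0}\ge\max(\frac12,\mu\delta_{t_0-1})$.

Suppose $\delta_j\ge\mu\delta_{j-1}$ for $t_0\le j\le t$. For these $j$ we have $\beta^j\le2\beta^{t_0}\delta_j\le\delta_j$, and hence $\bar y_t\le1$. Moreover $u_t\le(\mu^{-1}-1)\delta_t$ and $\hat y_t^{\,r}-\hat y_t\le\delta_t$. Thus
$$u_{t+1}\le\mu(1-\mu)\delta_t+4(\beta^t+\kappa\delta_t)\le(1-\mu)\delta_t .$$
So $\delta_{t+1}\ge\mu\delta_t$, and the induction continues. ∎

*Proof of (b).* For $\beta=0$, both forms agree on the period-two orbit of Section 7.3, which attains (6). Let $\beta>0$. By scaling, the ratio of the floor to the bound (6) is unchanged when $\alpha$ or $A$ is multiplied by a positive number. It suffices to take $\alpha=1$ and make this ratio approach $1$.

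Fix $\sigma\in(0,1)$. For small $\kappa>0$ and $\omega$ slightly below $\pi/4$, define $\nu>0$ by $(1-\kappa)\nu^q(\sigma\sqrt2)^{r-1}=\kappa$, and set
$$a=(\cos\omega,\sin\omega,\nu),\qquad b=(\sin\omega,-\cos\omega,0),\qquad A=(1-\kappa)\tau\,aa^\top+\frac\gamma2\,bb^\top .$$
Choose $\theta_0$ so that $g_1=(\cos\omega-\sin\omega)a+(\cos\omega+\sin\omega)b$. The first two entries of $g_1$ are $1$ and $-1$.

As long as the first two entries of $\hat v_t$ equal $1$, we have $a^\top Q_tb=0$. Then (16) decouples:
$$\hat m_t=(-1)^{t-1}\sigma\sqrt2\,\hat y_t\,a+(\cos\omega+\sin\omega)\,h_t\,b .$$
Here $y_t$ solves (17), with $y_1\to0$ as $\omega\to\pi/4$. The number $h_t$ is the average of $z_0,\dots,z_{t-1}$, with weight $\beta^{t-1-j}$ on $z_j$, where $z_0=1$ and $z_t=z_{t-1}-\frac\gamma2h_t$. It does not depend on $\kappa$ or $\omega$.

We claim that $|z_t|<1$ for $t\ge1$. If $|z_j|\le1$ for $j<t$, all steps up to time $t$ are at most $\gamma/2$. The mean lag in $h_t$ is at most $\beta/\gamma$, so $|h_t-z_{t-1}|<1/2$. If $|z_{t-1}|\ge1/2$, the step therefore reduces $|z|$. Otherwise $|z_t|<1/2+\gamma/2<1$. This proves the claim and gives $|h_t|<1$ for $t\ge2$. The limit argument of (a) gives $h_t\to0$, since $\gamma/2\ne\tau$.

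Now let $(\kappa,\omega)\to(0,\pi/4)$. By Lemma 8, eventually $0<\hat y_t\le1$ for all $t$. Also $\hat y_t\to0$ for each fixed $t$. Treating separately the finitely many times with $|h_t|>(1-\sigma)/2$, we obtain, close enough to the limit,
$$|\hat m_{t,i}|\le\sqrt2\cos\omega\,(\sigma\hat y_t+|h_t|)<1\qquad(t\ge2,\ i=1,2).$$
So the first two entries of $\hat v_t$ never change, and the decoupling holds for all $t$. By Lemma 8, $\|g_t\|\to\frac\tau2\sigma\sqrt2\,\|a\|$ as $t\to\infty$.

As $(\kappa,\omega)\to(0,\pi/4)$, this value tends to $\sigma\frac\tau22^{1/q}$. The limiting matrix is supported on two coordinates, with top eigenvalue $\tau$ and top eigenvector $(1,1,0)$. Hence $L\to\tau2^{1-2/p}=\tau2^{(1-r)/q}$, and the bound (6) tends to $\frac\tau22^{1/q}$. Letting $\sigma\to1$ proves (b). ∎

*Proof of (c).* The coordinates decouple, so let $d=1$. Suppose $g_t\not\to0$. By the proof of (a), $\hat v_t$ increases to the value $v_*$ with $\alpha Lv_*^{r-1}=\tau$. Up to a global sign, $y_t=(-1)^{t-1}m_t/v_*$ solves (17) with $\kappa=1$ and $\bar y_t\le1$.

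By Lemma 8, $\delta_t=1-y_t$ is positive and decreases to zero, and (17) gives
$$y_{t+1}+(1+\beta)y_t+\beta y_{t-1}=2(1+\beta)\hat y_t^{\,r}\ge2(1+\beta)y_t^r .$$
Therefore
$$(1+2\beta)\delta_t\le\delta_{t+1}+(1+\beta)\delta_t+\beta\delta_{t-1}\le\big(2r(1+\beta)+o(1)\big)\delta_t .$$
This is impossible when $\beta>0$ and $r\le1/2$. ∎

## References

[1] Kabiri, H., Ghanou, Y., Khalifi, H., Casalino, G.: AMAdam: Improved Adaptive Momentum Method. Published as: AMAdam: adaptive modifier of Adam method. Knowl. Inf. Syst. (2024)

[2] Kingma, D.P., Ba, J.: Adam: A method for stochastic optimization. ICLR (2015)

[3] Reddi, S.J., Kale, S., Kumar, S.: On the convergence of Adam and beyond. ICLR (2018)

[4] Yuan, Y., Li, M., Liu, J., Tomlin, C.J.: On the Powerball method for optimization (2016) arXiv:1603.07421

[5] Maddison, C.J., Paulin, D., Teh, Y.W., O'Donoghue, B., Doucet, A.: Hamiltonian descent methods (2018) arXiv:1809.05042

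[6] Chen, L., Liu, B., Liang, K., Liu, Q.: Lion secretly solves constrained optimization: As Lyapunov predicts. ICLR (2024)

[7] Lu, Y., Fan, D., Zhang, S., Tian, Y.: PowerStep: Memory-efficient adaptive optimization via $\ell_p$-norm steepest descent (2026) arXiv:2605.10335

[8] Jawanpuria, P., Garai, B., Mishra, B.: Constant step sizes for Muon-type spectral optimizers on strongly convex quadratics (2026) arXiv:2610.27747

[9] Itin, A.: Physics-inspired optimizers beyond the edge of stability: Period-two orbits and delayed instability (2026) arXiv:2610.27321

[10] Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method (2023) arXiv:2307.11291

[11] Feudel, U., Grebogi, C., Hunt, B.R., Yorke, J.A.: Map with more than 100 coexisting low-period periodic attractors. Phys. Rev. E **54** (1996)

[12] Yang, J., Li, X., Fatkhullin, I., He, N.: Two sides of one coin: the limits of untuned SGD and the power of adaptive methods (2023) arXiv:2305.12475

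[13] Cohen, J., Ghorbani, B., Krishnan, S., et al.: Adaptive gradient methods at the edge of stability (2022) arXiv:2207.14484

[14] Fong, Y., Yang, H.: Adam at the edge of stability: Adaptive feedback, provable oscillation, and gradient reversal (2026) arXiv:2608.20638

[15] Marumo, N., Takeda, A.: Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians. Math. Program. (2025)

[16] Navot, I.: An extension of the Euler–Maclaurin summation formula to functions with a branch singularity. J. Math. and Phys. **40** (1961)

[17] Ortega, R.: Stability and index of periodic solutions of an equation of Duffing type. Boll. Un. Mat. Ital. B (7) **3** (1989)

[18] Kuznetsov, Y.A.: Elements of Applied Bifurcation Theory, 2nd edn. Springer (1998)

[19] Barakat, A., Bianchi, P.: Convergence rates of a momentum algorithm with bounded adaptive step size for nonconvex optimization. ACML, PMLR **129**, 225–240 (2020)
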